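\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\qe}{\mathbf e}
\newcommand{\qi}{\mathbf i}
\newcommand{\qj}{\mathbf j}
\newcommand{\qk}{\mathbf k}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title[A GSE matrix and its transpose]
{On the spectra of a large dimensional Gaussian quaternion Hermitian matrix
and its transpose}
\author{Claude}
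\date{Autonomous unpublished manuscript}

\begin{abstract}
A real or complex matrix has the same eigenvalues as its transpose, but a
quaternion Hermitian matrix in general does not. We determine how the two
spectra depend on each other when the matrix is drawn from the Gaussian
symplectic ensemble (GSE) and its dimension tends to infinity. The two spectra
have the same mean and variance. Once these are removed, the joint law of all
the eigenvalues is approximated in total variation by the law of two independent
spectra, multiplied by a truncated product of Mehler kernels with correlations
$\frac14,\frac14,\frac1{16},\frac1{16},\dots$. It follows that this joint law
and the product law are mutually contiguous, and that any fixed number of extreme
eigenvalues and gaps of a GSE matrix are asymptotically independent of the whole
spectrum of its transpose.
\end{abstract}
\maketitle

\section{Introduction and main results}

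Let $W$ be an $n\times n$ Hermitian matrix with eigenvalues
$\la_1\le\dots\le\la_n$. Its empirical spectral distribution (ESD) puts mass
$1/n$ at each $\la_i$. For real and complex Wigner matrices the ESD tends to the
semicircular law
\[
\rho(dx)=\frac1{2\pi}\sqrt{4-x^2}\,dx,\qquad x\in[-2,2].
\]
Yin, Bai and Hu \cite{YBH} proved the same for independent quaternion entries
under a Lindeberg condition. Convergence rates and extreme eigenvalues were then
treated in \cite{YB,YBH2}. None of these limits distinguishes quaternions from
commuting entries.

Transposition does distinguish them. Let $\qi,\qj,\qk$ be the quaternion units,
with $\qi^2=\qj^2=\qk^2=\qi\qj\qk=-1$. The Hermitian matrix
\[
\begin{pmatrix}0&\qi&-\qk\\-\qi&0&\qj\\ \qk&-\qj&0\end{pmatrix}
\]
has eigenvalues $-2,1,1$, while its transpose has eigenvalues $-1,-1,2$. If $W$
satisfies the assumptions of \cite{YBH}, then so does $W^\top$. Thus one array
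of random quaternions produces two semicircular spectra. We ask how much one of
them tells us about the other.

That transposition behaves badly over the quaternions is classical (see
\cite{Zh}), and the algebraic question of when the two spectra coincide was
recently raised in \cite[Question 6.13]{Hid}. We know of no study of their joint
law. There are two related lines of work. The first concerns global statistics:
see \cite{BN,MP} for partial transposes, of which $W^\top$ is an example,
\cite{Jo} for the fluctuations of one spectrum, and \cite{Re} for fluctuations of
traces of quaternion matrices. The second concerns finitely many eigenvalues.
Cipolloni, Erd\H os and Schr\"oder \cite{CES} showed that gaps of two
deformations of one Wigner matrix become independent when the eigenvectors have
small overlaps. Our result describes all the eigenvalues at once, in total
variation.

We need some notation. Let $\cH$ be the real space of $n\times n$ quaternion
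Hermitian matrices, with inner product $\langle A,B\rangle=\Re\tr A^*B$. We write
$|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$
for the operator norm. On $\cH$ transposition conjugates every entry, so it is an
isometry, and
\begin{equation}\label{eq:tr}
A^\top=-\frac12\sum_{\qe}\qe A\qe .
\end{equation}
Here and below $\qe$ runs over $\{1,\qi,\qj,\qk\}$.

From now on $W$ is a GSE matrix, that is, it has density proportional to
$\exp(-n|W|^2)$ on $\cH$. The off-diagonal entries have $\E|w_{jk}|^2=1/n$ and the
diagonal ones have variance $1/(2n)$. Let $\tau_1\le\dots\le\tau_n$ be the
eigenvalues of $W^\top$, which is also a GSE matrix. The two spectra have the same
mean and variance,
\[
a=\frac1n\tr W,\qquad \si^2=\frac1n|W-aI|^2 .
\]
Put $\hat W=(W-aI)/\si$, $\hat\la_i=(\la_i-a)/\si$ and
$\hat\tau_i=(\tau_i-a)/\si$. Let $\hat\nu_n$ be the law of $(\hat\la,\hat\tau)$,
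and let $\hat\pi_n$ be its common marginal.

\begin{remark}
The variables $a$, $\si$ and $\hat W$ are independent, with
$a\sim N(0,1/(2n^2))$ and $2n^2\si^2\sim\chi^2_{2n^2-n-1}$. Hence $\hat\nu_n$
determines the law of $(\la,\tau)$.
\end{remark}

Define the Chebyshev polynomials by $T_k(2\cos\theta)=2\cos k\theta$. For
$x\in\mathbb R^n$ and $k\ge1$ set
\[
\xi_k(x)=\sqrt{\frac2k}\Big(\sum_{i=1}^nT_k(x_i)+n\mathbf 1_{k=2}
+\frac12\mathbf 1_{k\text{ even}}\Big),\qquad r_k=\frac{3+(-1)^k}{2^k}.
\]
Thus $r_{2j+1}=r_{2j+2}=4^{-j}$ and $\sum_{k\ge3}r_k^2=2/15$. Finally let
\[
M_K(\xi,\xi')=\prod_{k=3}^K\frac1{\sqrt{1-r_k^2}}
\exp\Big(\frac{2r_k\xi_k\xi_k'-r_k^2(\xi_k^2+\xi_k'^2)}{2(1-r_k^2)}\Big),
\qquad h_K=\min(M_K,K).
\]
We denote by $\|\cdot\|_1$ the total mass of the variation of a signed measure.

\begin{theorem}\label{th1}
For the GSE,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}
\big\|\hat\nu_n(dx,dy)-h_K(\xi(x),\xi(y))\,\hat\pi_n(dx)\hat\pi_n(dy)\big\|_1=0 .
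\]
\end{theorem}

Let $\gamma$ be the law under which all the $\xi_k,\xi_k'$ are independent
standard normal variables. Under $\gamma$ the sequence $M_K$ is a martingale with
\begin{equation}\label{eq:M2}
\E_\gamma M_K^2=\prod_{k=3}^K(1-r_k^2)^{-1}\le\frac{15}{13}.
\end{equation}
We write $M_\infty$ for its limit.

\begin{corollary}\label{cor}
For the GSE the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] For any Borel sets $B_n$, we have $\hat\nu_n(B_n)\to0$ if and only if
$(\hat\pi_n\otimes\hat\pi_n)(B_n)\to0$.
\item[(ii)] $\sup_B|\hat\nu_n(B)-(\hat\pi_n\otimes\hat\pi_n)(B)|$ tends to
$\frac12\E_\gamma|M_\infty-1|$, which lies in $(0,\frac15)$.
\item[(iii)] Let $S_n(\la)$ be a vector of fixed length whose coordinates have
the form $n^{2/3}(\la_{n-j}-2)$, $n^{2/3}(\la_{1+j}+2)$ or
$n(\la_{i+1}-\la_i)$, where $j$ is fixed and $i$ may depend on $n$. For every
bounded $C^1$ function $\varphi$ with bounded gradient,
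\[
\sup_{|g|\le1}\big|{\rm Cov}\big(\varphi(S_n(\la)),\,
g(\tau_1,\dots,\tau_n)\big)\big|\to0,
\]
where the supremum is over all measurable $g$.
\end{itemize}
\end{corollary}

\begin{remark}
By (iii), the largest eigenvalue of $W$ keeps its Tracy--Widom fluctuations when
all eigenvalues of $W^\top$ are given. By (ii), a test that sees both standardized
spectra and must decide between $(W,W^\top)$ and an independent pair, each
presented with probability $1/2$, succeeds with probability less than $3/5$ for
large $n$.
\end{remark}

\begin{remark}
We treat only the Gaussian ensemble. The assumptions of \cite{YBH} alone would not
suffice: they allow the $\qk$-components of all entries to vanish, and then
$W^\top=\qk W\qk^{-1}$ has the same spectrum as $W$.
\end{remark}

Section 2 proves a lemma on the overlaps between the eigenvectors of $W$ and
$W^\top$. Section 3 deduces Theorem \ref{th1} and Corollary \ref{cor} from it.
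Section 4 collects the auxiliary facts that we use.

\section{The main tool}

When one spectrum moves, the response of the other is given by a matrix of
eigenvector overlaps, as in \cite{CES}. Its $n^2$ entries have size about $1/n$,
which is not small enough for a total variation estimate. We shall show that it is
an explicit smooth kernel plus a remainder which averages out against smooth
functions of the two spectra.

Throughout, $n$ is large and $c,C>0$ are constants. We write $X\prec Y$ or
$X=O_\prec(Y)$ if $\Pp(|X|>n^\ep Y)\le n^{-D}$ for all fixed $\ep,D>0$ and large
$n$, uniformly in any indices. We first remove the two exact relations between the
spectra.

\begin{definition}
Let $(a',\si')$ be a copy of $(a,\si)$ independent of $W$, and put
\[
W'=a'I+\si'\hat W^\top,\qquad \kappa=\si'/\si .
\]
The eigenvalues of $W'$ are $\mu_j=a'+\si'\hat\tau_j$. Let $u_i$ and $v_j$ be unit
eigenvectors of $W$ and $W'$, and let $P_i=u_iu_i^*$ and $Q_j=v_jv_j^*$.
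\end{definition}

Then $(W,W')$ is an exchangeable pair of GSE matrices, and the $v_j$ are also
eigenvectors of $W^\top$. The quantities $a$, $\si-1$, $\kappa-1$ and
$\mu_j-\tau_j$ are $O_\prec(1/n)$. Let $\Delta$ be the sum of the Kolmogorov
distances from the ESDs of $W$ and $W'$ to $\rho$, and let
\[
\Theta=1+n^{-3}\sum_{i\ne k}\big((\la_i-\la_k)^{-2}+(\mu_i-\mu_k)^{-2}\big).
\]
Lemmas \ref{l:rig} and \ref{l:gap} give $\Delta\prec1/n$, $\E\Theta\le2$ and
$\E\Theta^2\le n^C$. Whenever we take the expectation of a $\prec$ estimate, the
variable in question is bounded by $\Theta$ times a fixed polynomial in
$n,|a|,|a'|,\si^{\pm1},\si'^{\pm1}$. The exceptional event is therefore negligible
by H\"older's inequality.

The polynomials $V_k=T_k'/k$, $k\ge1$, are orthonormal for $\rho$, and $V_1=1$,
$V_2=x$. With $m=m(z)=\int(y-z)^{-1}\rho(dy)$, we have $m^2+zm+1=0$, $|m|\le1$ and
\begin{equation}\label{eq:cheb}
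\sum_{k\ge1}V_k(x)t^{k-1}=\frac1{1-xt+t^2},\qquad
\int\frac{V_k(y)}{y-z}\rho(dy)=(-1)^{k-1}m^k .
\end{equation}
Let $f_k=\zeta V_k$, where $\zeta$ is a smooth cutoff equal to $1$ near $[-2,2]$.
We choose its support so close to $[-2,2]$ that $\|f_k\|_{C^1}\le C(1.1)^k$. Then
\[
\cK(x,y)=\sum_{k\ge1}r_kf_k(x)f_k(y)
\]
is a compactly supported $C^1$ function.

\begin{definition}
Let $\phi_k=n^{-1/2}(f_k(\la_i))_i$ and $\psi_k=n^{-1/2}(f_k(\mu_j))_j$. Define
real $n\times n$ matrices by
\begin{gather*}
\Omega_{ij}=\langle P_i^\top,Q_j\rangle,\qquad
\Gamma_{ij}=\Omega_{ij}-\frac{1+\hat\la_i\hat\tau_j}{n},\\
\Gamma_0=\sum_{k\ge3}r_k\phi_k\psi_k^\top,\qquad N=\Gamma-\Gamma_0 .
\end{gather*}
\end{definition}

Exchanging $W$ and $W'$ transposes these four matrices. For a function of
$(\la,\mu)$ we write $\partial=(\partial_\la,\partial_\mu)$ for its gradient.

\begin{lemma}\label{l:main}
For large $n$ the following hold.
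\begin{description}
\item[(1)] $|v_j^*\qe u_i|\prec n^{-1/2}$ for all $i,j,\qe$. In particular, the
entries of $\Omega$, $\Gamma$ and $N$ are $O_\prec(1/n)$.
\item[(2)] For every $C^1$ map $A:\mathbb R^{2n}\to\mathbb R^{n\times n}$,
\[
|\E\langle N,A(\la,\mu)\rangle|\le
n^{-1/20}\big(\sup|A|+n^{-11/10}\sup|\partial A|\big).
\]
\item[(3)] $\E\|N\|^4\le n^{-1/20}$.
\end{description}
\end{lemma}

\begin{proof}
\emph{\textbf{Step 1: The resolvent of $W^\top$ at an eigenvector of $W$.}}
Fix a small $\ep>0$. Call an eigenpair $(x,u)$ of $W$, with $|u|=1$, \emph{good} if
for all $z=E+\ii\eta$ with $|E|\le3$ and $n^{-1+5\ep}\le\eta\le1$,
\begin{gather}
\max_{\qe}\Big|\sum_j\frac{|v_j^*\qe u|^2}{\tau_j-z}\Big|\le C,\label{eq:g1}\\
\Big|\sum_j\frac{\langle(uu^*)^\top,Q_j\rangle}{\tau_j-z}
-\int\frac{\cK(x,y)}{y-z}\rho(dy)\Big|\le\frac{Cn^{2\ep}}{\sqrt{n\eta}}.
\label{eq:g2}
\end{gather}
We show that all eigenpairs are good outside an event of probability $O(n^{-D})$,
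for every $D$.

Let $\mathcal G$ be the event that the ESDs of $W$ and $W^\top$ are supported in
$\{|x|\le2+n^{-1/2}\}$ and are within Kolmogorov distance $n^{-1+\ep}$ of $\rho$.
By Lemma \ref{l:rig} we may work on $\mathcal G$. For real $x$ we have
$\int\log|y-x|\rho(dy)\le x^2/4-1/2$. Replacing $x$ by $x+\ii/n$ increases this
integral by at most $1/n$. Hence on $\mathcal G$,
\[
\sum_{k\ne i}\log|\la_k-\la_i|
\le\log n+\sum_k\log|\la_k-\la_i-\ii/n|
\le n\Big(\frac{\la_i^2}4-\frac12\Big)+Cn^\ep\log n .
\]
Lemma \ref{l:one} now gives
\begin{equation}\label{eq:transfer}
\Pp(\mathcal G,\text{ some eigenpair is bad})\le
e^{Cn^\ep\log n}\sup_{|x|\le2+n^{-1/2}}\Pp_x(\mathcal G,\ (x,u)\text{ is bad}).
\end{equation}
Here, under $\Pp_x$,
\[
W=xuu^*+(I-uu^*)Z(I-uu^*),
\]
with $u$ a uniform unit vector and $Z$ an independent GSE matrix. So under $\Pp_x$
we may discard events of probability $n^C\exp(-cn^{2\ep})$.

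Let $u_0=\frac12(1,\qi,\qj,\qk)^\top$ and write $u=2Xu_0$ with $X$ a real
$n\times4$ matrix. Since $X$ is a normalized Gaussian matrix, we may assume that
$X^\top X=\frac14I+O(n^{-1/2+2\ep})$. A real orthogonal change of basis commutes
with transposition and with multiplication by $\qe$, and preserves the law of $Z$.
By the polar decomposition of $X$, we may therefore condition on $u$ and assume
that it is supported on the first four coordinates, with
$u=u_0+O(n^{-1/2+2\ep})$. The four vectors $\qe u_0$ are orthonormal. By
\eqref{eq:tr}, the matrix
\[
R=(u_0u_0^*)^\top=\frac12\sum_{\qe\ne1}(\qe u_0)(\qe u_0)^*-\frac12u_0u_0^*
\]
has eigenvalues $\frac12,\frac12,\frac12,-\frac12$. Thus $R^2=\frac14I$ and
$\tr R^k=r_k$.

Split off the first four coordinates:
\[
W^\top=\begin{pmatrix}B_0&Y^*\\Y&B\end{pmatrix}.
\]
We may assume that $B_0=xR+O(n^{-1/2+2\ep})$. The block $B$ is independent of $Y$,
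and the rows of $Y$ are independent. Each row $y$ is the entrywise conjugate of
$g=w-(wu)u^*$, where $w$ is a row of four independent isotropic Gaussian
quaternions with $\E|w_p|^2=1/n$. The variables $g$ and $wu$ are independent, and
$\E[(wu)q\overline{(wu)}]=\Re q/n$ for every quaternion $q$. Therefore
\[
\E(y^*y)_{pl}=\E g_p\bar g_l=\frac1n\big(\mathbf 1_{p=l}-\Re(\bar u_pu_l)\big)
=\frac1n\Big(\frac34\mathbf 1_{p=l}+O(n^{-1/2+2\ep})\Big).
\]

On $\mathcal G$, interlacing shows that the ESD of $B$ is within $Cn^{-1+\ep}$ of
$\rho$. Condition on a matrix $B$ with this property, and represent quaternions by
$2\times2$ complex matrices. Then $G=(B-z)^{-1}$ satisfies
\[
\frac1{2n}\tr G=m+O\Big(\frac{n^\ep}{n\eta}\Big),\qquad |G|^2\le\frac{Cn}\eta .
\]
By Lemma \ref{l:YBH} the diagonal blocks of $G$ are scalar, so the conditional mean
of $Y^*GY$ is $\frac12(\tr G)\,\E y^*y$. By Lemma \ref{l:HW} we may assume that
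\[
Y^*GY=\tfrac34m\,I+O\big(n^{2\ep}(n\eta)^{-1/2}\big)
\]
for all $z$ in a grid of mesh $n^{-10}$. Note that $-z-\frac34m=m^{-1}+\frac14m$.
For $\theta=\pm\frac12$ and $x=2\cos\beta$,
\[
|1+x\theta m+\theta^2m^2|=|1+\theta me^{\ii\beta}|\,|1+\theta me^{-\ii\beta}|
\ge\tfrac14,
\]
so the left side is at least $1/5$ for $|x|\le2+n^{-1/2}$. By Schur's formula, the
upper left block of $(W^\top-z)^{-1}$ equals
\begin{equation}\label{eq:block}
m(I+xmR+m^2R^2)^{-1}+O\big(n^{2\ep}(n\eta)^{-1/2}\big).
\end{equation}

The sums in \eqref{eq:g1} and \eqref{eq:g2} are half the complex traces of this
block multiplied by $(\qe u)(\qe u)^*$ and by $(uu^*)^\top$. This gives
\eqref{eq:g1}. By \eqref{eq:cheb}, the main term of the second sum is
\[
\sum_{k\ge1}(-1)^{k-1}r_kV_k(x)m^k=\int\frac{\cK(x,y)}{y-z}\rho(dy),
\]
which gives \eqref{eq:g2}. The expressions in \eqref{eq:g1} and \eqref{eq:g2} are
$Cn^2$-Lipschitz in $z$, so the bounds extend from the grid to all $z$. With
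\eqref{eq:transfer}, this proves the claim.

\emph{\textbf{Step 2: Proof of (1), and local averages of $N$.}}
Take the imaginary part of the sum in \eqref{eq:g1} at
$z=\tau_j+\ii n^{-1+5\ep}$. This gives $|v_j^*\qe u_i|^2\le Cn^{-1+5\ep}$, and (1)
follows. By \eqref{eq:tr} we also get, for all indices,
\begin{equation}\label{eq:four}
|v_l^*(u_iu_k^*+u_ku_i^*)^\top v_j|\prec\frac1n,\qquad
|u_k^*Q_j^\top u_i|\prec\frac1n .
\end{equation}

Now fix $\eta=n^{-3/4}$. We have
$N_{ij}=\Omega_{ij}-\cK(\la_i,\mu_j)/n+O_\prec(n^{-2})$. In \eqref{eq:g2}, replace
$\tau_j$ by $\mu_j$, and replace $\rho$ by the ESD of $W'$. Each change costs
$O_\prec(1/(n\eta))$. Hence $\sum_jN_{ij}/(\mu_j-z)\prec n^{-1/8}$, simultaneously
for $|E|\le3$. By exchangeability,
\begin{equation}\label{eq:avg}
\sup_{|E|\le3}\Big|\sum_k\frac{N_{kj}}{\la_k-E-\ii\eta}\Big|\prec n^{-1/8}.
\end{equation}

Let $\mathcal I=\{i:|\la_i|\le2-n^{-1/10}\}$. Put $w_{ik}=0$ for
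$i\notin\mathcal I$, and
\[
w_{ik}=\frac{\Im(\la_k-\la_i-\ii\eta)^{-1}}{\sum_l\Im(\la_l-\la_i-\ii\eta)^{-1}},
\qquad i\in\mathcal I .
\]
By Lemma \ref{l:rig}, the reciprocal of the denominator is $O_\prec(n^{-19/20})$.
The same lemma gives $\sum_k|\la_k-\la_i-\ii\eta|^{-1}\prec n$ and
$n-\#\mathcal I\prec n^{17/20}$. Hence
\begin{equation}\label{eq:w}
w_{ik}\prec n^{-1/5},\qquad \sum_kw_{ik}|\la_i-\la_k|\prec n^{-7/10}.
\end{equation}
Define $\widetilde N_{ij}=\sum_kw_{ik}(\Omega_{ij}-\Omega_{kj})$. The $(i,j)$ and
$(k,j)$ entries of $\Omega-N$ differ by $O_\prec(|\la_i-\la_k|/n)$. So for
$i\in\mathcal I$, \eqref{eq:avg} and \eqref{eq:w} give
\[
N_{ij}-\widetilde N_{ij}=\sum_kw_{ik}N_{kj}+O_\prec(n^{-17/10})\prec n^{-1-3/40}.
\]
For the other rows we use (1). Altogether,
\begin{equation}\label{eq:Nt}
|N-\widetilde N|\prec n^{-3/40}.
\end{equation}

\emph{\textbf{Step 3: Rotating two eigenvectors.}}
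We may take $(u_1,\dots,u_n)$ to be Haar distributed on the quaternion unitary
group and independent of $(\la,a',\si')$. For $i\ne k$, let $\cR=\cR_{ik}$ be the
infinitesimal rotation with $\cR u_i=u_k$ and $\cR u_k=-u_i$, which fixes the other
columns and $(\la,a',\si')$. Such rotations also underlie the eigenvector flow of
\cite{BY}. With $S=S_{ik}=u_iu_k^*+u_ku_i^*$ we have
\[
\cR P_i=S=-\cR P_k,\qquad \cR S=2(P_k-P_i),\qquad
\cR W'=\kappa(\la_i-\la_k)S^\top .
\]
Let $b=b^{ik}$ be the vector with entries $b_j=\langle S^\top,Q_j\rangle$. By
\eqref{eq:four}, $|b|\prec n^{-1/2}$. First order perturbation theory gives
\begin{equation}\label{eq:Rmu}
\cR\mu=\kappa(\la_i-\la_k)b,\qquad
\cR Q_j=\kappa(\la_i-\la_k)\sum_{l\ne j}
\frac{Q_lS^\top Q_j+Q_jS^\top Q_l}{\mu_j-\mu_l}.
\end{equation}
Let $X$ be $S$ or any $P_p$. By \eqref{eq:four} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ind}
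\sum_j\langle X^\top,\cR Q_j\rangle^2\prec
\frac{(\la_i-\la_k)^2}{n^4}\sum_j\Big(\sum_{l\ne j}\frac1{|\mu_j-\mu_l|}\Big)^2
\le(\la_i-\la_k)^2\,\Theta .
\end{equation}
Moreover,
\[
2(\Omega_{ij}-\Omega_{kj})=\langle S^\top,\cR Q_j\rangle-\cR b_j .
\]

Let $A$ be either $A(\la,\mu)$ as in (2), or $NN^\top N$, and let $A_i$ be its
$i$-th row. We multiply the last identity by $w_{ik}A_{ij}$, sum over the indices,
and integrate by parts for Haar measure. This is allowed because the matrices with
a multiple eigenvalue have codimension $5$ in $\cH$. Almost every orbit of the
rotation therefore avoids the points where $W'$ has a multiple eigenvalue, and all
functions involved are smooth on it. Using \eqref{eq:w}, \eqref{eq:Nt} and
\eqref{eq:ind}, we obtain
\begin{equation}\label{eq:rot}
\E\langle N,A\rangle=\frac12\E\sum_{i\ne k}w_{ik}\,b^{ik}\cdot\cR_{ik}A_i
+\E\,O_\prec\big((n^{-3/40}+n^{-1/5}\sqrt\Theta)\,|A|\big).
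\end{equation}

\emph{\textbf{Step 4: Proof of (2) and (3).}}
For $A=A(\la,\mu)$, \eqref{eq:Rmu} gives
\[
|b\cdot\cR A_i|\prec n^{-1}|\la_i-\la_k|\,|\partial_\mu A_i| .
\]
By \eqref{eq:w}, the sum in \eqref{eq:rot} is $O_\prec(n^{-6/5}|\partial A|)$. This
proves (2).

For $A=NN^\top N$ we have $\langle N,A\rangle\ge\|N\|^4$. By (1), $|N|\prec1$ and
$|N_i|\prec n^{-1/2}$. By \eqref{eq:Rmu} and \eqref{eq:ind}, the $p$-th row of
$\cR N$ is $(\mathbf 1_{p=i}-\mathbf 1_{p=k})b^\top$ plus a vector of norm
$O_\prec(|\la_i-\la_k|\sqrt\Theta)$. In particular,
$|\cR N|\prec n^{-1/2}+|\la_i-\la_k|\sqrt{n\Theta}$. From
$\cR A_i=(\cR N_i)N^\top N+N_i\,\cR(N^\top N)$ we get
\[
b\cdot\cR A_i=|Nb|^2+O_\prec\big(n^{-3/2}+|\la_i-\la_k|\sqrt{\Theta/n}\big).
\]
The error terms contribute $O_\prec(n^{-1/5}\sqrt\Theta)$ to the sum in
\eqref{eq:rot}. The matrices $S_{ik}/\sqrt2$ with $i<k$ are orthonormal, and so are
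the $Q_j^\top$. Bessel's inequality thus gives
$\sum_{i\ne k}(x\cdot b^{ik})^2\le4|x|^2$ for every $x\in\mathbb R^n$. Applying it
to the rows of $N$, we find
\[
\sum_{i\ne k}w_{ik}|Nb^{ik}|^2\le4|N|^2\max_{i,k}w_{ik}\prec n^{-1/5}.
\]
This proves (3).
\end{proof}

We record what (3) means for $\Gamma$. Let $\tilde r_1=\tilde r_2=0$, and let
$\tilde r_k=r_k$ for $k\ge3$. Integration by parts against the ESDs gives
\begin{equation}\label{eq:orth}
|\phi_k\cdot\phi_l-\mathbf 1_{k=l}|+|\psi_k\cdot\psi_l-\mathbf 1_{k=l}|
\le C(1.1)^{k+l}\Delta .
\end{equation}
Consequently, for all $k\ge1$,
\begin{equation}\label{eq:sing}
|\Gamma^\top\phi_k-\tilde r_k\psi_k|+|\Gamma\psi_k-\tilde r_k\phi_k|
\le C(1.1)^k(\|N\|+\Delta).
\end{equation}
Also $|\Gamma_0|^2=\frac2{15}+O(\Delta)$. Since $\frac2{15}<\frac14$,
\begin{equation}\label{eq:gapG}
\Pp(\|\Gamma\|>1/2)\le n^{-c}.
\end{equation}

\section{Proof of Theorem \ref{th1}}

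We first show that a small independent Gaussian perturbation of each matrix hardly
changes the law of $(\la,\mu)$ in total variation. After this perturbation, the
density is close to a polynomial in finitely many traces, and a central limit
theorem identifies it. Upgrading weak convergence to total variation by integration
by parts is a familiar device of Malliavin calculus (see \cite{NP}). The difficulty
here is that the dimension $2n$ grows.

\subsection{Integration by parts}

Regard $(W,a',\si')$ as coordinates. Let $\nabla$ be the gradient in $W$, and let
$D_i$ be the derivative in the direction $P_i$. Define $\nabla'$ and $D'_j$ in the
same way, using the coordinates $(W',a,\si)$ and the direction $Q_j$. A variation
$X$ of $W$ changes $W'$ by $\kappa(X^\perp)^\top$, where $X^\perp$ is the component
of $X$ orthogonal to $I$ and $\hat W$. Hence, on functions of $(\la,\mu)$,
\begin{equation}\label{eq:D}
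D=\partial_\la+\kappa\Gamma\partial_\mu,\qquad
D'=\partial_\mu+\kappa^{-1}\Gamma^\top\partial_\la .
\end{equation}

Let $\alpha$ be a random vector in $\mathbb R^n$. In the eigenbasis of $W$, the
operator $\sum_i\alpha_i\nabla P_i$ multiplies the $(i,k)$ entry by
$(\alpha_i-\alpha_k)/(\la_i-\la_k)$ and kills the diagonal. So the Gaussian
divergence of the field $\sum_i\alpha_iP_i$ is
\begin{equation}\label{eq:delta}
\delta(\alpha)=2n\,\alpha\cdot\la-\sum_iD_i\alpha_i
-2\sum_{i\ne k}\frac{\alpha_i-\alpha_k}{\la_i-\la_k}.
\end{equation}
Lemma \ref{l:div} gives
\begin{gather}
\E[\alpha\cdot D\Phi]=\E[\delta(\alpha)\Phi],\label{eq:ibp}\\
\E\,\delta(\alpha)^2\le\E\Big[2n|\alpha|^2+2|\nabla\alpha|^2
+4\sum_{i\ne k}\Big(\frac{\alpha_i-\alpha_k}{\la_i-\la_k}\Big)^2\Big].
\label{eq:sko}
\end{gather}
The functions and fields used below are locally Lipschitz outside a closed set of
codimension $5$, and they and their gradients are square integrable. They thus
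belong to the Sobolev space required in Lemma \ref{l:div}. For a matrix $J$, let
$\delta(J)$ be the vector obtained by applying $\delta$ to each row. The operator
$\delta'$ is defined from $W'$ in the same way and satisfies the same formulas.

\subsection{Smoothing}

Let $\cP_t$ be the Ornstein--Uhlenbeck semigroup of Lemma \ref{l:OU}. Let $F$ be a
continuous function of the two spectra with $|F|\le1$. View it as a function on
$\cH\times\cH$ and put $F_t=(\cP_t\otimes\cP_t)F$. This is again a function of the
two spectra. Restricting Lemma \ref{l:OU} to diagonal matrices gives
\begin{equation}\label{eq:Ft}
|\partial^pF_t|\le C(n/t)^{p/2},\qquad p=1,2,3 .
\end{equation}

\begin{lemma}\label{l:smooth}
Uniformly in such $F$ and in $0<t\le1$,
\[
|\E F_t(\la,\mu)-\E F(\la,\mu)|\le C\sqrt t+Cn^{-c}.
\]
\end{lemma}

\begin{proof}
We have $\frac d{dt}F_t=(L_1+L_2)F_t$, where $L_1$ and $L_2$ are the generators in
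the two arguments. By exchangeability it is enough to estimate the terms with
$L_1$. Let $H=(\partial_{\la_i}\partial_{\mu_j}F_t)_{ij}$. If $\mu$ were held fixed,
\eqref{eq:delta} with $\alpha=\partial_\la F_t$ would equal $-2nL_1F_t$. So by
\eqref{eq:D},
\[
\delta(\partial_\la F_t)=-2nL_1F_t-\kappa\langle\Gamma,H\rangle .
\]
For a bounded weight $\chi$, \eqref{eq:ibp} then yields
\begin{equation}\label{eq:gen}
2n\,\E[\chi L_1F_t]=-\E[D\chi\cdot\partial_\la F_t]
-\E[\chi\kappa\langle\Gamma,H\rangle].
\end{equation}
Note that
$\langle\Gamma,H\rangle=\sum_i(\Gamma\partial_\mu)_i\,\partial_{\la_i}F_t$. Put
$t_0=n^{-6/5}$.

{\bf Step 1}: $t\le t_0$. Let $\chi=\chi_0(\|\Gamma\|)$, where
$\chi_0:[0,\infty)\to[0,1]$ is Lipschitz, equals $1$ on $[0,\frac12]$, and vanishes
on $[\frac34,\infty)$. This weight is symmetric in $W$ and $W'$. Where $\chi\ne0$,
put $J=\Gamma(I-\Gamma^\top\Gamma)^{-1}$. Solving \eqref{eq:D} gives
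\[
\kappa\Gamma\partial_\mu=\kappa JD'-J\Gamma^\top D .
\]
Hence $2n\,\E[\chi L_1F_t]=-\E[s\cdot\partial_\la F_t]$, where
\[
s=D\chi+\delta'(\chi\kappa J)-\delta(\chi J\Gamma^\top).
\]

We estimate $s$ by \eqref{eq:sko}. The rows and columns of $\Gamma$ have norm
$O_\prec(n^{-1/2})$. Since
\[
J=\Gamma+\Gamma\big[(I-\Gamma^\top\Gamma)^{-1}\Gamma^\top\big]\Gamma,\qquad
J\Gamma^\top=\Gamma(I-\Gamma^\top\Gamma)^{-1}\Gamma^\top,
\]
all entries of $\chi J$ and $\chi J\Gamma^\top$ are $O_\prec(1/n)$. Perturbation
theory and \eqref{eq:four} give
\[
|\nabla\Omega_{ij}|^2\prec\frac1{n^2}\sum_{k\ne i}\frac1{(\la_i-\la_k)^2}
+\frac1{n^2}\sum_{l\ne j}\frac1{(\mu_j-\mu_l)^2},
\]
while $|\nabla(\hat\la\hat\tau^\top/n)|\le2/\si$. Thus
$|\nabla\Gamma|^2\prec n^2\Theta$, and likewise
$|\nabla'\Gamma|^2\prec n^2\Theta$. On $\{\|\Gamma\|\le\frac34\}$, the maps from
$\Gamma$ to $\chi$, $J$ and $J\Gamma^\top$ are $C$-Lipschitz for the Euclidean
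norm. Also $|\nabla'\kappa|\prec1$. Summing \eqref{eq:sko} over the rows, we find
$\E|s|^2\le n^{2+2\ep}$ for every fixed $\ep>0$.

By \eqref{eq:Ft}, it follows that $|\E[\chi L_1F_t]|\le Cn^\ep\sqrt{n/t}$. We
integrate in $t$ and use \eqref{eq:gapG}. For $t\le t_0$ this gives
\begin{equation}\label{eq:short}
|\E F_t-\E F|\le2\Pp(\chi\ne1)+Cn^\ep\sqrt{nt_0}\le Cn^{-c}.
\end{equation}

{\bf Step 2}: $t_0\le t\le1$. Take $\chi=1$ in \eqref{eq:gen} and write
$\kappa\Gamma=(\kappa-1)\Gamma+N+\Gamma_0$. Here $\sqrt{n/t}\le n^{11/10}$. By
Lemma \ref{l:main}(1), (2) and \eqref{eq:Ft},
\begin{equation}\label{eq:noise}
|\E\langle\kappa\Gamma-\Gamma_0,H\rangle|\le Cn^{1-c}/t .
\end{equation}
For $\Gamma_0$ we repeat Step 1 with the smooth matrices
\[
J_1=\sum_{k\ge3}\frac{r_k}{1-r_k^2}\phi_k\psi_k^\top,\qquad
J_2=\sum_{k\ge3}\frac{r_k^2}{1-r_k^2}\phi_k\phi_k^\top .
\]
By \eqref{eq:D},
\[
\Gamma_0\partial_\mu=J_1D'-J_2D+E_1\partial_\mu+E_2\partial_\la,
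\]
where $E_1=\Gamma_0-J_1+\kappa J_2\Gamma$ and
$E_2=J_2-\kappa^{-1}J_1\Gamma^\top$. Both matrices would vanish if we had
$\kappa=1$, $\Gamma^\top\phi_k=r_k\psi_k$ and $\Gamma\psi_k=r_k\phi_k$ for $k\ge3$.
So \eqref{eq:sing} and Lemma \ref{l:main}(3) give $\E(|E_1|+|E_2|)\le Cn^{-c}$.
Therefore
\[
\E\langle\Gamma_0,H\rangle=
\E\big[(\delta'(J_1)-\delta(J_2))\cdot\partial_\la F_t\big]+O(n^{1-c}/t).
\]

The entries of $nJ_1$ and $nJ_2$ are values of two fixed bounded Lipschitz
functions at $(\la_i,\mu_j)$ and $(\la_i,\la_j)$. When \eqref{eq:sko} is summed over
the rows, its three terms have expectations $O(n)$, $O(1)$ and $O(n)$. Thus
$\E|\delta'(J_1)-\delta(J_2)|^2\le Cn$. Together with \eqref{eq:Ft},
\eqref{eq:gen} and \eqref{eq:noise}, this gives
\[
|\E L_1F_t|\le Ct^{-1/2}+Cn^{-c}t^{-1}.
\]
Integrating from $t_0$ and adding \eqref{eq:short} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

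Let $\nu_n$ be the law of $(\la,\mu)$ and let $\pi_n$ be the law of $\la$. Write
$\xi_k=\xi_k(\la)$ and $\xi_k'=\xi_k(\mu)$. The proof has three steps.

{\bf Step 1}: \emph{Under $\nu_n$, the vector $(\xi_k,\xi_k')_{k\le K}$ converges
in law to the measure with density $M_K$ with respect to $\gamma$.} For one
spectrum this is due to Johansson \cite{Jo}. We use Stein's identity, as is done
for one spectrum in \cite{LLW}.

Let $\ell=\sum_i\delta_{\la_i}-n\rho$, where $\delta_x$ is a point mass. Write
$f[x,y]$ for the divided difference of $f$. We shall use the identities (with
$V_0=0$)
\[
\int V_k[x,y]\rho(dy)=V_{k-1}(x),\quad xV_k-2V_{k-1}=T_k,\quad
\int V_k'\,d\rho=\mathbf 1_{k\text{ even}},
\]
and $\int xV_k\,d\rho=\int V_{k-1}\,d\rho=\mathbf 1_{k=2}$. When $\zeta=1$ near the
spectrum, \eqref{eq:delta} gives
\begin{align*}
\sqrt n\,\delta(\phi_k)
&=2n\sum_i\la_iV_k(\la_i)+\sum_iV_k'(\la_i)-2\sum_{i,l}V_k[\la_i,\la_l]\\
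&=2n\int T_k\,d\ell+n\mathbf 1_{k\text{ even}}+\int V_k'\,d\ell
-2\iint V_k[x,y]\,\ell(dx)\ell(dy).
\end{align*}
The last two terms are $O_\prec(1)$ by Lemma \ref{l:rig}. Hence
\[
\tilde\xi_k:=\frac{\delta(\phi_k)}{\sqrt{2kn}}=\xi_k+O_\prec(1/n).
\]
By \eqref{eq:sko}, $\tilde\xi_k$ is bounded in $L^2$. In particular $\xi_k$ is
tight, and so is $\xi_k'$.

Let $G=\exp(\ii\sum_{l\le K}(\theta_l\xi_l+\theta_l'\xi_l'))$. Outside a negligible
event we have $\partial_\la\xi_l=\sqrt{2ln}\,\phi_l$ and
$\partial_\mu\xi_l'=\sqrt{2ln}\,\psi_l$. By \eqref{eq:ibp}, \eqref{eq:D},
\eqref{eq:orth} and \eqref{eq:sing},
\begin{equation}\label{eq:stein}
\E[\tilde\xi_kG]=\frac{\E[\phi_k\cdot DG]}{\sqrt{2kn}}
=\ii(\theta_k+\tilde r_k\theta_k')\,\E G+o(1).
\end{equation}
So the characteristic function $\Psi$ of any limit point satisfies
$\partial_{\theta_k}\Psi=-(\theta_k+\tilde r_k\theta_k')\Psi$, as well as the
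equation with $\theta$ and $\theta'$ exchanged. The limit therefore consists of
independent pairs of standard normal variables with correlations $\tilde r_k$. Its
density with respect to $\gamma$ is $M_K$. It also follows that under
$\pi_n\otimes\pi_n$ the limit is $\gamma$.

{\bf Step 2}: \emph{Approximation by polynomials.} Fix $\ep>0$. Define
$\nu_{n,t}$ by $\int F\,d\nu_{n,t}=\E F_t$. By Lemma \ref{l:smooth} we can fix $t>0$
so that $\|\nu_n-\nu_{n,t}\|_1\le\ep/2$ for large $n$.

Let $\mathcal Tg(\la)=\E[g(\mu)\mid\la]$, which is a contraction on $L^2(\pi_n)$.
On this space $\cP_t$ has the eigenvalues $e^{-tj}$, $j\ge0$, and the corresponding
eigenfunctions are symmetric polynomials of degree $j$. The multiplicity is at most
the partition number $p(j)\le e^{C\sqrt j}$. Hence the Hilbert--Schmidt norm of
$\cP_t$ is bounded uniformly in $n$. The kernel of $\cP_t\mathcal T\cP_t$ is the
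density of $\nu_{n,t}$ with respect to $\pi_n\otimes\pi_n$.

Let $\Pi_d$ be the projection onto the polynomials of degree at most $d$, and let
$q_n$ be the kernel of $\Pi_d\cP_t\mathcal T\cP_t\Pi_d$. The $L^2$ distance between
the two kernels is at most $2(\sum_{j>d}p(j)e^{-2tj})^{1/2}$. We can thus fix $d$
so that, for large $n$,
\begin{equation}\label{eq:qn}
\|\nu_n-q_n\,\pi_n\otimes\pi_n\|_1\le\ep,\qquad
\|q_n\|_{L^2(\pi_n\otimes\pi_n)}\le C_t .
\end{equation}
The power sums of order at most $d$ are affine functions of $\xi_1,\dots,\xi_d$. So
$q_n$ is a polynomial of degree at most $2d$ in $(\xi_k,\xi_k')_{k\le d}$.

The coefficients of $q_n$ are bounded. Otherwise we could divide by the largest one
and pass to a subsequential limit. By Step 1 and Fatou's lemma, the result would be
a nonzero polynomial of norm zero in $L^2(\gamma)$, which is impossible.

{\bf Step 3}: \emph{Identification.} Fix $K\ge\max(d,3)$. From any subsequence,
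extract a further one along which the coefficients of $q_n$ converge to those of a
polynomial $q$. By \eqref{eq:qn}, the $q_n$ are uniformly integrable. Testing
\eqref{eq:qn} against bounded continuous functions of $(\xi_k,\xi_k')_{k\le K}$ and
using Step 1, we get $\E_\gamma|M_K-q|\le\ep$. Uniform integrability and
\eqref{eq:M2} also give
\[
\int|q_n-h_K|\,d(\pi_n\otimes\pi_n)\to\E_\gamma|q-h_K|
\le\ep+\E_\gamma(M_K-K)_+\le\ep+\frac2K .
\]
Consequently,
\begin{equation}\label{eq:almost}
\limsup_{n\to\infty}\|\nu_n-h_K(\xi,\xi')\,\pi_n\otimes\pi_n\|_1\le2\ep+\frac2K .
\end{equation}

It remains to standardize. For $k\ge3$, Taylor's formula gives
\[
\xi_k(\hat\la)-\xi_k(\la)=-\sqrt{2k}\sum_iV_k(\la_i)\big(a+(\si-1)\la_i\big)
+O_\prec(1/n)=O_\prec(1/n),
\]
because $V_k$ is orthogonal to $1$ and $x$. The function $h_K$ is bounded and
continuous, and involves only indices $k\ge3$. So in \eqref{eq:almost} we may
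evaluate it at the standardized spectra. We then push both measures forward to the
standardized spectra, which does not increase $\|\cdot\|_1$ and sends $\nu_n$ to
$\hat\nu_n$. Letting $K\to\infty$ and then $\ep\to0$ proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor}}

Let $\ep_K$ be the upper limit over $n$ in Theorem \ref{th1}, and write
$\varpi_n=\hat\pi_n\otimes\hat\pi_n$.

(i) If $\varpi_n(B_n)\to0$, then $\limsup\hat\nu_n(B_n)\le\ep_K$ for every $K$,
since $h_K\le K$. Conversely, if $\hat\nu_n(B_n)\to0$, then for $0<\beta<1$,
\[
\limsup_n\varpi_n(B_n)\le\gamma(M_K\le\beta)+\ep_K/\beta .
\]
We have $\E_\gamma|\log M_K|\le C\sum_kr_k$, so the first term is at most
$C/|\log\beta|$. Let $K\to\infty$ and then $\beta\to0$.

(ii) We have $\int|h_K-1|\,d\varpi_n\to\E_\gamma|h_K-1|$, and $h_K\to M_\infty$ in
$L^1(\gamma)$. This gives the limit. It is positive because $M_\infty$ is not
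constant. By \eqref{eq:M2} it is at most $\frac12\sqrt{2/13}<\frac15$.

(iii) Let $Y_n=\varphi(S_n(\la))-\E\varphi(S_n(\la))$. By Lemma \ref{l:rig}, all
gaps are $O_\prec(n^{-2/3})$. Hence
\[
n^{-1/2}|\phi_k\cdot DY_n|\prec n^{-1/3},\qquad
|S_n(\la)-S_n(\hat\la)|\prec n^{-1/3}.
\]
By the first bound, \eqref{eq:stein} with $\theta'=0$ remains true with $GY_n$ in
place of $G$. So every limit point $(Y,\xi)$ satisfies
\[
\E[Ye^{\ii\theta\cdot\xi}]=e^{-|\theta|^2/2}\,\E Y=0,
\]
that is, $\E[Y\mid\xi]=0$. By the second bound, we may replace $Y_n$ by its
analogue $\hat Y_n$ formed from $\hat\la$. It follows that
\[
\Lambda_n(y):=\E\big[\hat Y_n\,h_K(\xi(\hat\la),y)\big]\to0 .
\]
The convergence is bounded, and it is locally uniform in $y$ by tightness and the
continuity of $h_K$.

Since $(a,\si)$ is independent of $(\hat\la,\hat\tau)$, we may average $g(\tau)$
over $(a,\si)$ and assume that it depends only on $\hat\tau$. Theorem \ref{th1} then
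bounds the covariance, uniformly in $g$, by
\[
C\ep_K+\E|\Lambda_n(\xi(\hat\tau))|+o(1).
\]
Let $n\to\infty$ and then $K\to\infty$. \qed

\section{Appendix}

This section states the auxiliary results used above.

\begin{lemma}[Theorem 2.4 in \cite{BEY}, for the GSE]\label{l:rig}
Let $\gamma_i\in[-2,2]$ satisfy $\rho((-\infty,\gamma_i])=i/n$. Then
\[
|\la_i-\gamma_i|\prec n^{-2/3}\min(i,n+1-i)^{-1/3}.
\]
In particular, the Kolmogorov distance from the ESD of $W$ to $\rho$ is
$O_\prec(1/n)$.
\end{lemma}

\begin{lemma}[Section 2 in \cite{YBH}]\label{l:YBH}
Let $B$ be the complex representation of a quaternion Hermitian matrix, and let
$z\in\mathbb C\setminus\mathbb R$. Then the $2\times2$ diagonal blocks of
$(B-z)^{-1}$ are multiples of $I_2$.
\end{lemma}

\begin{lemma}[See Theorem 1.1 in \cite{RV}]\label{l:HW}
Let $g$ be a centered real Gaussian vector with covariance at most $I$, and let $A$
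be a complex matrix. Then for $s>0$,
\[
\Pp\big(|g^\top Ag-\E g^\top Ag|>s|A|\big)\le Ce^{-cs}.
\]
\end{lemma}

\begin{lemma}[See Proposition 1.3.1 in \cite{Nu}]\label{l:div}
Let $X:\cH\to\cH$ and $\Phi:\cH\to\mathbb R$ be square integrable for the GSE,
together with their weak gradients. Then
$\delta X=2n\langle W,X\rangle-\operatorname{div}X$ satisfies
\[
\E\langle X,\nabla\Phi\rangle=\E[\Phi\,\delta X],\qquad
\E(\delta X)^2\le2n\,\E|X|^2+\E|\nabla X|^2 .
\]
\end{lemma}

\begin{lemma}[See Section 1.4 in \cite{Nu}]\label{l:OU}
Let $Z$ be a centered Gaussian vector with covariance $I/(2n)$ in a Euclidean
space, and let $\cP_tF(x)=\E F(e^{-t}x+\sqrt{1-e^{-2t}}\,Z)$. This semigroup has
generator $\frac1{2n}\operatorname{div}\nabla-x\cdot\nabla$, and it multiplies
Hermite polynomials of degree $j$ by $e^{-tj}$. If $|F|\le1$, then
$|\nabla^p\cP_tF|\le\sqrt{p!}\,(n/t)^{p/2}$.
\end{lemma}

For the last bound, note that $\nabla^p\cP_tF(x)$ equals $(2n/(e^{2t}-1))^{p/2}$
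times the expectation of $F(e^{-t}x+\sqrt{1-e^{-2t}}Z)$ against the $p$-th Hermite
tensor of $\sqrt{2n}\,Z$. Then apply Bessel's inequality.

The last two lemmas follow from classical facts about the GSE (see \cite{Me}). The
eigenvectors are Haar distributed and independent of the eigenvalues. The unordered
eigenvalues have density $Z_n^{-1}\prod_{i<k}(\la_i-\la_k)^4e^{-n|\la|^2}$. With the
same weight and $l$ variables, Mehta's integral is
\[
Z_l=(2\pi)^{l/2}(2n)^{-l/2-l(l-1)}\prod_{j=1}^l\frac{(2j)!}2 .
\]

\begin{lemma}\label{l:one}
Let $\Pp_x$ be as in \eqref{eq:transfer}, and let
$\tilde\la_1,\dots,\tilde\la_{n-1}$ be the eigenvalues of $W$ on $u^\perp$. There is
a constant $c_n\le e^{2n}$ such that, for every measurable $\Phi\ge0$,
\[
\E\sum_i\Phi(W,\la_i,P_i)=c_n\int e^{-nx^2}\,
\E_x\Big[\Phi(W,x,uu^*)\prod_k(\tilde\la_k-x)^4\Big]dx .
\]
\end{lemma}

\begin{proof}
Separate one eigenvalue in the joint density. This gives the formula with
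$c_n=nZ_{n-1}/Z_n=\sqrt{n/\pi}\,(2n)^{2n-2}/(2n-1)!\le e^{2n}$.
\end{proof}

\begin{lemma}\label{l:gap}
We have $\E\sum_{i\ne k}(\la_i-\la_k)^{-2}=n^2(n-1)/3$ and
$\E(\la_{i+1}-\la_i)^{-4}\le Cn^8$.
\end{lemma}

\begin{proof}
The density vanishes to fourth order where two eigenvalues meet. So both
expectations are finite, and the integrations by parts below have no boundary
terms. Put $\alpha_i=\sum_{k\ne i}(\la_i-\la_k)^{-1}$. The logarithmic gradient of
the density is $4\alpha-2n\la$. We have
\[
|\alpha|^2=-\operatorname{div}\alpha=\sum_{i\ne k}(\la_i-\la_k)^{-2},\qquad
\alpha\cdot\la=\frac{n(n-1)}2 .
\]
Integration by parts along $\alpha$ gives the first claim.

Next let $s=\la_{i+1}-\la_i$, and integrate by parts along
$s^{-3}\sum_{k>i}\partial_{\la_k}$. Since $\sum_{k>i}\alpha_k\ge1/s$, we get
$\E s^{-4}\le2n\,\E[s^{-3}\sum_k|\la_k|]$. H\"older's inequality and
$\sum_k|\la_k|\le\sqrt n\,|W|$ give the second claim.
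\end{proof}

\end{document}
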